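# The Effective Number of Criteria in Relatively Robust Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relatively robust multicriteria decision maximizes the worst-case ratio of its weighted score to the best attainable score, over a set of admissible weights. We determine exactly what ratio can be promised from that set alone, for every compact set of nonnegative weights and for nonnegative criteria of unrestricted scale. For convex problems, the sharp guarantee is the reciprocal of an effective number of criteria, and one convex program delivers it up to any tolerance. Without convexity, the sharp guarantee is a minimum cycle mean, which a fixed weighted sum attains. Under symmetric bounds on weight ratios, the effective number equals the maximum diversity of a finite metric space. We then ask which pairs of criteria should be compared, at a fixed precision and before the problem is known, to obtain the best convex guarantee. Adaptive questioning does not help, and the star is a best spanning tree. As the number of criteria grows, the best guarantee tends to a step function of the fraction of pairs compared, so that comparing 51% of them is asymptotically as good as comparing 99%.

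**Keywords:** maximum diversity • multicriteria decisions • preference elicitation • relative regret • weight ambiguity

## 1. Introduction

Decision makers who balance several criteria seldom know their weights, but they usually know something about them. They can rank the criteria, name plausible ranges, or say that a unit of one criterion is worth between two and five units of another. Weber (2026) evaluates a decision under such limited ambiguity by its performance index, the smallest fraction of the optimal weighted score that it secures across all admissible weights. He notes (remark 12) that the optimal index can only rise as the set of weights shrinks, and that it equals one when the weight is known. This leaves open what a given piece of information is worth. We therefore ask: *Given only the set of admissible weights, what performance index can be promised in every decision problem?*

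With $n$ criteria and no information, the answer is $1/n$ for convex problems and zero in general. We give the exact answer for every compact ambiguity set. In the convex case, $n$ is replaced by an effective number of criteria between 1 and $n$. Because the answer is exact, it can be used to compare different kinds of information and to decide which information to collect.

### 1.1. Practical Examples

The question arises whenever preferences are recorded before the alternatives are known.

- *Standing Mandates:* A foundation fixes an interval for the weight of each goal and later divides its budget among proposals. Example 1 gives the best promise it can make in advance.
- *Ranked Criteria:* With 20 criteria, a complete ranking leaves the convex guarantee at 5%. Knowing only that no weight exceeds ten times another yields 14.5%. The two statements together yield 41.4% (Example 2).
- *Weight Surveys:* An analyst has time for a limited number of imprecise pairwise comparisons, which are to support many later decisions. Section 4 studies which ones to request.

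### 1.2. Literature

**1.2.1. Relative Robustness.** Relative regret under uncertain linear objectives is treated by Inuiguchi and Sakawa (1997) and Kouvelis and Yu (1997), and imprecise ratio statements about weights by Salo and Hämäläinen (1992). Weber (2026, section 3.7) and Becker et al. (2026) reduce the evaluation of a given decision to the extreme points of the ambiguity set. These works analyze a given problem. Under full ambiguity, maximizing the index corresponds to the bargaining solution of Kalai and Smorodinsky (1975), and the guarantee $1/n$ follows from averaging the $n$ single-criterion optima. Goel et al. (2009) and Gupta et al. (2025) study the simultaneous approximation of particular families of objectives, by one solution and by several. We know of no earlier exact guarantee for an arbitrary set of weights.

Two of our devices have precedents. The convex program in Section 3.1 specializes, under full ambiguity, to proportional fairness (Kelly et al. 1998), which Ebadian et al. (2024) also analyze by a minimax argument. The fixed weight in Section 3.2 is a representative scenario with a two-sided scaling bound, as in Goerigk and Khosravi (2022), and it is related to the max-algebraic weights of Elsner and van den Driessche (2004). What we add in both cases is a guarantee that no decision rule can improve.

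**1.2.2. Sensitivity and Diversity.** Our effective number is a supremum of sums of the kind used by Shtarkov (1987) in universal coding. For a family of functions, this supremum is the total sensitivity of Langberg and Schulman (2010), which serves there to bound sample sizes. Under ratio bounds it becomes the largest order-zero diversity in the sense of Leinster and Cobbold (2012). For symmetric similarity matrices, Leinster and Meckes (2016, theorem 6.1) proved that the maximum diversity is the same for all orders; Bouafia (2026) studies it for trees. The identification of these quantities with a sharp performance guarantee appears to be new.

**1.2.3. Design of Comparisons.** Comparison graphs have been chosen to minimize the error in the estimated weights, statistically by Shah et al. (2016) and through regular graphs of small diameter by Szádoczki et al. (2022). We judge a design instead by the worst-case quality of the decisions it supports.

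### 1.3. Outline

Section 2 introduces the guarantees and the effective number of criteria. Section 3 determines the guarantees, gives closed forms, and treats criteria that are to be minimized. Section 4 turns to elicitation, and Section 5 concludes. Proofs are in the appendix.

## 2. Basic Framework

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. We write $\Delta$ for the unit simplex, $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $y\gg0$ if all components of $y$ are positive.

### 2.1. Decision Problem

As in Weber (2026), there are $n$ continuous nonnegative criteria on a compact action set, and some default action makes all of them positive. Only the attainable score vectors matter. A *problem* is therefore a compact set $\mathcal Y\subset\mathbb R^n_+$ containing a point $y^d\gg0$. Its value function is $F^*(w)=\max_{y\in\mathcal Y}w\cdot y$.

The *ambiguity set* $\Omega\subset\mathbb R^n_+\setminus\{0\}$ is nonempty and compact. We assume throughout that every criterion has positive weight under some $w\in\Omega$, since it could otherwise be dropped. The performance index of $z\in\mathcal Y$ and its optimal value are

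$$\rho(z|\Omega)=\min_{w\in\Omega}\frac{w\cdot z}{F^*(w)},\qquad \rho^*(\mathcal Y|\Omega)=\max_{z\in\mathcal Y}\rho(z|\Omega).$$

Both are unchanged if admissible weights are multiplied by positive scalars. A relatively robust decision is a Pareto-efficient maximizer of the index, so every lower bound on $\rho^*$ applies to it.

### 2.2. Performance Guarantees

The *convex guarantee* and the *general guarantee* of $\Omega$ are

$$\gamma(\Omega)=\inf_{\mathcal Y\text{ convex}}\rho^*(\mathcal Y|\Omega),\qquad \gamma_0(\Omega)=\inf_{\mathcal Y}\rho^*(\mathcal Y|\Omega).$$

**Remark 1.** (i) The convex guarantee applies to any action set if lotteries are allowed and are evaluated by expected scores. It also applies to concave criteria on a convex action set, because adding all dominated nonnegative score vectors makes $\mathcal Y$ convex without changing $F^*$ or $\rho^*$. (ii) The weights refer to the criteria in their given units, and the infima range over all scales. On a narrower class, such as problems in which every criterion has maximum one, the guarantees remain valid but need not be sharp.

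### 2.3. Effective Number of Criteria

At a score vector $y\gg0$, criterion $i$ contributes the share $w_iy_i/(w\cdot y)$ of the weighted score. Let

$$a_i(y)=\max_{w\in\Omega}\frac{w_i}{w\cdot y},\qquad S(y)=\sum_{i\in\mathcal N}y_i\,a_i(y),\qquad N(\Omega)=\sup_{y\gg0}S(y).\tag{1}$$

Thus $S(y)$ adds up the largest shares that the criteria can claim, each under its own most favorable weight. We call $N(\Omega)\in[1,n]$ the *effective number of criteria*. It equals 1 if the weight is known and $n$ if $\Omega=\Delta$.

The *tradeoff matrix* $Z$ of $\Omega$ records the least weight of criterion $j$ relative to criterion $i$:

$$Z_{ij}=\inf\{w_j/w_i:\ w\in\Omega,\ w_i>0\}.$$

We call $\Omega$ *ratio-defined* if the nonnegative multiples of its elements form a cone $\{w\ge0: w_j\ge c_{ij}w_i\text{ for all }i\ne j\}$, with constants $c_{ij}\ge0$. Rankings, positive intervals, imprecise pairwise comparisons, and their combinations are of this kind.

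**Lemma 1.** *(i) For every $\Omega$ and $y\gg0$, we have $Z_{ii}=1$, $Z_{ij}Z_{jk}\le Z_{ik}$, and $a_i(y)\le1/(Zy)_i$. (ii) If $\Omega$ is ratio-defined, then $a_i(y)=1/(Zy)_i$, and for $i\neq j$ the entry $Z_{ij}$ is the largest product of the constants $c$ along a path from $i$ to $j$.*

## 3. Sharp Guarantees

### 3.1. Convex Problems

For $z\gg0$, the vector $a(z)=(a_1(z),\dots,a_n(z))$ can itself serve as a weight. Define

$$B(z)=F^*(a(z))=\max_{y\in\mathcal Y}\sum_{i\in\mathcal N}a_i(z)\,y_i.$$

Our main result states that minimizing $B$ secures the index $1/N(\Omega)$, up to any tolerance, and that no larger index can be promised.

**Proposition 1.** *For every ambiguity set,*

$$\gamma(\Omega)=1/N(\Omega).$$

*More precisely:*

*(i) In every convex problem, $B$ is convex on $\mathcal Y_+=\{z\in\mathcal Y:z\gg0\}$, it satisfies $\rho(z|\Omega)\ge1/B(z)$ there, and $\inf_{\mathcal Y_+}B\le N(\Omega)$.*

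*(ii) For every $y\gg0$ there is a $v\gg0$ such that the budget problem $\mathcal Y=\{z\ge0:v\cdot z\le1\}$ has $\rho^*(\mathcal Y|\Omega)\le1/S(y)$.*

By part (ii), the worst case already occurs in dividing a budget among $n$ activities, each serving one criterion at constant returns. Part (i) gives a method that does not enumerate the extreme weights, of which there may be exponentially many. Evaluating $B$ takes one weighted-sum optimization, and $a(z)$ is explicit when $\Omega$ is ratio-defined. A minimizer of $B$ need not maximize the index in the problem at hand, but $1/B(z)$ is always a certified lower bound for the index of $z$.

### 3.2. General Problems

Without convexity, the guarantee depends on $\Omega$ only through its tradeoff matrix.

**Proposition 2.** *For every ambiguity set,*

$$\gamma_0(\Omega)=\min\,\big(Z_{i_1i_2}Z_{i_2i_3}\cdots Z_{i_ki_1}\big)^{1/k},\tag{2}$$

*where the minimum is over all cycles of $k\ge2$ distinct criteria. The value is the same for problems with at most $n+1$ actions. If it is positive, there is a weight $v\gg0$, depending only on $\Omega$, such that in every problem each maximizer of $v\cdot y$ has index at least $\gamma_0(\Omega)$.*

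The value (2) is positive exactly when all admissible weights are strictly positive. The weight $v$ comes from a shortest-path computation.

Weber (2026, example 8) shows that maximizing a robustly weighted sum need not produce a robust decision. Proposition 2 gives a counterpart in the worst case: over the class of all problems, no rule has a better guarantee than one well-chosen weighted sum.

### 3.3. Ratio Bounds and Maximum Diversity

For a symmetric matrix $M$, let $Q(M)=\min_{p\in\Delta}p^\top Mp$. Set $\hat Z_{ij}=\sqrt{Z_{ij}Z_{ji}}$, and note that $\hat Z_{ij}>0$ exactly when the tradeoff between $i$ and $j$ is bounded on both sides.

**Proposition 3.** *(i) For every ambiguity set, $\gamma(\Omega)\ge Q(\hat Z)$.*

*(ii) If $\Omega$ is ratio-defined, then*

$$\gamma(\Omega)=\inf_{p\in\Delta,\ b\gg0}\ \sum_{i,j}p_ip_jZ_{ij}\frac{b_j}{b_i}.\tag{3}$$

*If, in addition, the matrix $(Z_{ij}b_j/b_i)$ is symmetric for some $b\gg0$, then $\gamma(\Omega)=Q(\hat Z)$.*

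*(iii) If $\Omega$ is ratio-defined, then $\gamma(\Omega)=1/n$ if and only if $\hat Z_{ij}=0$ for all $i\ne j$.*

The vector $b$ represents a change of units. For any metric $d$ on $\mathcal N$, the bounds $e^{-d(i,j)}\le w_i/w_j\le e^{d(i,j)}$ give $Z_{ij}=e^{-d(i,j)}$, so that

$$\gamma(\Omega)=\min_{p\in\Delta}\sum_{i,j}p_ip_j\,e^{-d(i,j)},\qquad \gamma_0(\Omega)=e^{-\operatorname{diam}(\mathcal N,d)}.$$

The reciprocal of the first expression is the maximum diversity of $(\mathcal N,d)$.¹ Hence the maximum diversity of any finite metric space is the exact worst-case loss factor from not knowing the weights in a convex problem. Criteria with nearly fixed tradeoffs count almost as one, just as closely related species do in ecology.

By part (iii), ratio information improves the convex guarantee only if it bounds some tradeoff on both sides. In particular, a ranking alone does not improve it.

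Although one convex program delivers the guarantee, its numerical value can be hard to find.

**Lemma 2.** *Computing $\gamma(\Omega)$ is NP-hard, even for ratio-defined sets with a symmetric tradeoff matrix whose off-diagonal entries lie in $\{1/4,1/2\}$.*

### 3.4. Intervals and Rankings

For common kinds of information the guarantees have closed forms.

**Example 1.** Let $\Omega=[\underline w,\overline w]$ be a box with $\underline w\gg0$ and $\kappa_i=\overline w_i/\underline w_i>1$. The share of criterion $i$ is largest when only $w_i$ is at its upper bound.² With $s_i=\underline w_iy_i/(\underline w\cdot y)$, Equation (1) becomes the concave program

$$N(\Omega)=\max_{s\in\Delta}\sum_i\frac{\kappa_is_i}{1+(\kappa_i-1)s_i}=\min_{\tau\ge0}\Big\{\tau^2+\sum_i\frac{(\sqrt{\kappa_i}-\tau)_+^2}{\kappa_i-1}\Big\}.$$

The second form is the Lagrangian dual, with multiplier $\tau^2$ and $x_+=\max\{x,0\}$. If all $\kappa_i$ equal $\kappa$, then $N(\Omega)=n\kappa/(n-1+\kappa)$. Since $Z_{ij}=\underline w_j/\overline w_i$ for $i\ne j$, Equation (2) gives $\gamma_0(\Omega)=1/\sqrt{\kappa'\kappa''}$, where $\kappa'$ and $\kappa''$ are the two largest of the $\kappa_i$.

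**Example 2.** Combine a ranking with a range, so that $w_1\ge\dots\ge w_n\ge w_1/\kappa$ with $\kappa>1$. Then $Z_{ij}=1$ for $j\le i$ and $Z_{ij}=1/\kappa$ for $j>i$. For $y\in\Delta$ with $y\gg0$, the numbers $u_i=(Zy)_i$ increase from $u_0:=1/\kappa$ to $u_n=1$, and $u_i-u_{i-1}=(1-\kappa^{-1})y_i$. Hence

$$S(y)=\frac{1}{1-\kappa^{-1}}\sum_i\Big(1-\frac{u_{i-1}}{u_i}\Big).$$

The ratios $u_{i-1}/u_i$ have product $1/\kappa$, so their sum is smallest when they are equal. Therefore

$$N(\Omega)=\frac{n(1-\kappa^{-1/n})}{1-\kappa^{-1}}\le\frac{\ln\kappa}{1-\kappa^{-1}}.$$

A cycle of length $k$ has at most $k-1$ ascents, and the cycle $1,2,\dots,n$ has $n-1$. Thus $\gamma_0(\Omega)=\kappa^{-(n-1)/n}$.

**Table 1.** Sharp Guarantees, with Values for $n=20$ and $\kappa=10$

| Information | $\gamma$ | Value | $\gamma_0$ | Value |
|---|---|---|---|---|
| None | $1/n$ | 5.0% | $0$ | 0% |
| Ranking | $1/n$ | 5.0% | $0$ | 0% |
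| Range $\kappa$ | $\kappa^{-1}+(1-\kappa^{-1})/n$ | 14.5% | $\kappa^{-1}$ | 10.0% |
| Ranking and range | $\dfrac{1-\kappa^{-1}}{n(1-\kappa^{-1/n})}$ | 41.4% | $\kappa^{-(n-1)/n}$ | 11.2% |

Table 1 shows a strong complementarity. For large $n$, a ranking together with a range and convexity gives a guarantee of order $1/\ln\kappa$. If any one of the three is removed, the limiting guarantee is at most $1/\kappa$.

### 3.5. Losses

Suppose now that the criteria are to be minimized, as in Weber (2026, section 3.9.2). A problem is then a compact set $\mathcal Y$ of strictly positive vectors, and the index of $z$ is $\min_{w\in\Omega}\min_{y\in\mathcal Y}(w\cdot y)/(w\cdot z)$. The smallest shares now take the place of the largest.

**Proposition 4.** *If all weights in $\Omega$ are strictly positive, the infimum of the optimal index over all convex loss problems is*

$$L(\Omega)=\min_{y\in\Delta}\ \sum_{i\in\mathcal N}\ \min_{w\in\Omega}\frac{w_iy_i}{w\cdot y}.$$

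## 4. Application to Weight Elicitation

### 4.1. Optimal Questions

Fix a precision $\kappa>1$ and let $\theta=1/\kappa$. The true weight is strictly positive and unknown. A *comparison* of criteria $i$ and $j$ returns a number $r>0$ such that the true weight satisfies

$$\theta r\,w_j\le w_i\le\kappa r\,w_j.$$

An analyst requests at most $m$ comparisons. Each request may depend on earlier answers, but not on the decision problem. The resulting set $\Omega$ consists of the weights in $\Delta$ that satisfy all reported inequalities. Let $V_n(m)$ be the largest convex guarantee that a deterministic questioning strategy can ensure, whatever the true weight and the answers.

For a graph $G$ on $\mathcal N$ with path distance $d_G$, let $Z^G_{ij}=\theta^{d_G(i,j)}$, where $\theta^\infty=0$.

**Proposition 5.** *(i) Comparing the pairs that form the edges of $G$ ensures exactly the guarantee $Q(Z^G)$, and*

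$$V_n(m)=\max\{Q(Z^G):\ G\text{ has at most }m\text{ edges}\}.$$

*(ii) Among spanning trees, $Q(Z^G)$ is maximized by the star, with value*

$$\frac{1+\theta}{n-(n-2)\theta}\quad\text{if }n\le\kappa+2,\qquad\quad \theta^2+\frac{1-\theta^2}{n-1}\quad\text{otherwise.}$$

By part (i), a questionnaire fixed in advance is as good as an interview. The proof also shows that perfectly consistent reports are a worst case. Part (ii) supports comparing every criterion with a single numeraire, such as money.

**Example 3.** Let $n=20$ and $\kappa=1.25$. The star ensures 65.9%. A path, which compares each criterion with the next, uses the same 19 questions. For the path, $Z^G$ is positive definite and $p\propto(1,1-\theta,\dots,1-\theta,1)$ makes $Z^Gp$ constant. This $p$ is therefore optimal, and the guarantee is only $(1+\theta)/(n-(n-2)\theta)=32.1\%$.

### 4.2. Returns to Further Questions

As $n$ grows, the star's guarantee tends to $\theta^2$. Comparing all pairs yields $\theta+(1-\theta)/n$, which tends to $\theta$. Between these two levels the returns come in steps.

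**Proposition 6.** *Fix $\kappa>1$, and let $m_n/\binom n2\to\beta$ as $n\to\infty$.*

*(i) If $1/k<\beta<1/(k-1)$ for an integer $k\ge2$, then*

$$\lim_{n\to\infty}V_n(m_n)=\theta^2+\frac{\theta-\theta^2}{k}.$$

*(ii) If $\beta=0$ and $m_n\ge n-1$, then $\lim_{n\to\infty}V_n(m_n)=\theta^2$.*

An asymptotically optimal design in case (i) divides the criteria into $k$ nearly equal groups, compares all pairs within each group, and compares every criterion with one numeraire. For $\kappa=1.25$, the limiting guarantee is 64% with $n-1$ questions or any larger subquadratic number. It is 69.3% when between a third and a half of all pairs are compared, 72% for any fraction strictly between one half and one, and 80% when all pairs are compared.

**Remark 2.** Proposition 6 is a limit statement, and its proof uses the Erdős–Stone theorem, which requires large $n$. For a given $n$, Proposition 5 is the exact statement. We make no claim at the breakpoints $\beta=1/k$.

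## 5. Conclusion

The worst-case value of partial information about weights can be stated exactly. In convex problems it is measured by the reduction from $n$ to the effective number of criteria, and in general problems by a cycle mean of the tradeoff bounds. The formulas show which kinds of information complement one another, and they turn the choice of pairwise comparisons into an extremal problem for graphs. Two questions remain open here: the sharp guarantees for problems whose criteria are normalized by their maxima, and the value of questions that may depend on the decision problem.

## Appendix. Proofs

**Proof of Lemma 1.** (i) Clearly $Z_{ii}=1$. Every $w\in\Omega$ satisfies $w_j\ge Z_{ij}w_i$, trivially so if $w_i=0$. Hence $w_k\ge Z_{jk}Z_{ij}w_i$ and $w\cdot y\ge w_i(Zy)_i$, which gives both inequalities.

(ii) The cone is convex and contains a strictly positive vector, so the product of the constants $c$ around any cycle is at most one. Let $\bar c_{ij}$ be the largest product along a path from $i$ to $j$, with $\bar c_{ii}=1$. Chaining the constraints gives $Z_{ij}\ge\bar c_{ij}$. Since $\bar c_{ik}\ge\bar c_{ij}c_{jk}$, the $i$th row of $\bar c$ belongs to the cone. Thus $Z=\bar c$, and a multiple of this row lies in $\Omega$ and attains $a_i(y)=1/(Zy)_i$. □

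**Proof of Proposition 1.** (i) On the positive orthant, each $a_i$ is continuous and is a maximum of convex functions. Hence $a(z)\cdot y$ is continuous, convex in $z$, and linear in $y\ge0$, and $B$ is convex. Every $w\in\Omega$ satisfies $w\le(w\cdot z)\,a(z)$ componentwise. Therefore $F^*(w)\le(w\cdot z)B(z)$, which means that $\rho(z|\Omega)\ge1/B(z)$.

Because $\mathcal Y$ is compact and convex and $\mathcal Y_+$ is convex, the minimax theorem of Sion (1958) yields

$$\inf_{z\in\mathcal Y_+}B(z)=\sup_{y\in\mathcal Y}\ \inf_{z\in\mathcal Y_+}a(z)\cdot y.$$

Given $y\in\mathcal Y$ and $\varepsilon\in(0,1)$, take $z=(1-\varepsilon)y+\varepsilon y^d\in\mathcal Y_+$. Then $y\le z/(1-\varepsilon)$, so

$$a(z)\cdot y\le\frac{S(z)}{1-\varepsilon}\le\frac{N(\Omega)}{1-\varepsilon}.$$

Letting $\varepsilon\to0$ gives $\inf B\le N(\Omega)$.

(ii) Fix $y\gg0$, and write $a_i=a_i(y)>0$ and $S=S(y)$. Let $u^i$ be a weight attaining $a_i$, rescaled so that $u^i_i=1$. Then $u^i\cdot y=1/a_i$. Define

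$$t_i=y_ia_i^2,\qquad v=\sum_it_iu^i,\qquad T=\sum_i\frac{t_i}{v_i}.$$

We have $v_i\ge t_i>0$ and $v\cdot y=\sum_it_i/a_i=S$. By the Cauchy–Schwarz inequality,

$$S^2=\Big(\sum_i\sqrt{t_iy_i}\Big)^2\le\Big(\sum_i\frac{t_i}{v_i}\Big)\Big(\sum_iv_iy_i\Big)=TS,$$

so $T\ge S$.

In the budget problem the point $e_i/v_i$ is feasible, so $F^*(u^i)\ge1/v_i$. Every feasible $z$ therefore satisfies $\rho(z|\Omega)/v_i\le u^i\cdot z$ for all $i$. Multiplying by $t_i$ and summing gives $T\rho(z|\Omega)\le v\cdot z\le1$. Hence $\rho^*\le1/T\le1/S$.

Part (i) gives $\gamma(\Omega)\ge1/N(\Omega)$, and part (ii) gives the reverse inequality. □

**Proof of Proposition 2.** Let $\mu$ be the right-hand side of (2). By Lemma 1, $\mu\le1$.

*Lower bound.* We may assume $\mu>0$. The cycles of length two then show that all $Z_{ij}$ are positive. Give each arc $(i,j)$ the length $\log(Z_{ij}/\mu)$. No cycle has negative length, so we can let $\log v_j$ be the shortest-path distance from node 1 to node $j$. Then $v_j\le v_iZ_{ij}/\mu$ for all $i,j$, and every $w\in\Omega$ satisfies $w_j/v_j\ge\mu\,w_i/v_i$.

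With $M=\max_iw_i/v_i$, this means $\mu Mv\le w\le Mv$. If $z$ maximizes $v\cdot y$ over $\mathcal Y$, then

$$w\cdot z\ge\mu MF^*(v)\ge\mu F^*(w).$$

*Upper bound.* Take a minimizing cycle $i_1,\dots,i_k$, with $i_{k+1}=i_1$. Choose numbers $\zeta_s>Z_{i_si_{s+1}}$, and let $\eta$ be their geometric mean. There are positive numbers $b_{i_s}$ with $b_{i_{s+1}}=\eta\,b_{i_s}/\zeta_s$ all around the cycle. Let $\mathcal Y$ consist of the $k$ points $b_{i_s}e_{i_s}$ and a default point $\varepsilon\mathbf 1$.

For each $s$, some $w\in\Omega$ has $w_{i_s}>0$ and $w_{i_{s+1}}<\zeta_sw_{i_s}$. The index of $b_{i_{s+1}}e_{i_{s+1}}$ is thus at most

$$\frac{w_{i_{s+1}}b_{i_{s+1}}}{w_{i_s}b_{i_s}}<\eta.$$

The default point also has index below $\eta$ when $\varepsilon$ is small. Letting each $\zeta_s$ decrease to $Z_{i_si_{s+1}}$ makes $\eta$ tend to $\mu$. □

**Proof of Proposition 3.** Let $D(y)=\sum_iy_i/(Zy)_i$. By Lemma 1, $N(\Omega)\le\sup_{y\gg0}D(y)$, with equality if $\Omega$ is ratio-defined. By the Cauchy–Schwarz inequality,

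$$\frac1{D(y)}=\min_{p\in\Delta}\sum_ip_i^2\,\frac{(Zy)_i}{y_i},$$

and the minimizer is strictly positive. For $p\gg0$, the substitution $y_i=p_ib_i$ turns the last sum into the double sum in (3). That double sum is continuous in $p$, so the right-hand side of (3) equals $\inf_{y\gg0}1/D(y)$. By Proposition 1 it is at most $\gamma(\Omega)$, with equality in the ratio-defined case.

Next, $Z_{ij}b_j/b_i+Z_{ji}b_i/b_j\ge2\hat Z_{ij}$, with equality if the two terms coincide. This proves (i) and (ii).

For (iii), suppose first that $\hat Z_{ij}>0$ for some $i\ne j$. Then

$$p^\top\hat Zp\ge\|p\|_2^2+2\hat Z_{ij}p_ip_j>1/n$$

for every $p\in\Delta$, so $\gamma(\Omega)>1/n$ by (i). Otherwise, the relation $Z_{ij}>0$ is antisymmetric, and it is transitive by Lemma 1. We may therefore relabel the criteria so that $Z_{ij}=0$ for $j>i$. In (3), take $p=\mathbf 1/n$ and $b_i=M^i$, and let $M\to\infty$. This gives $\gamma(\Omega)\le1/n$, and equality holds because $N(\Omega)\le n$. □

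**Proof of Lemma 2.** Let $H$ be a graph with $h$ vertices, adjacency matrix $A$, and independence number $\alpha$. By the theorem of Motzkin and Straus (1965), $Q(I+A)=1/\alpha$.

Create $2h$ criteria for each vertex. For distinct criteria, set $c_{ij}=1/2$ if their vertices are equal or adjacent, and $c_{ij}=1/4$ otherwise. By Lemma 1, $Z_{ij}=c_{ij}$. If $P$ collects the total masses that $p$ assigns to the vertices, then

$$p^\top Zp=\tfrac14+\tfrac14P^\top(I+A)P+\tfrac12\|p\|_2^2.$$

This gives a lower bound on $Q(Z)$, and spreading $p$ evenly over the criteria of a maximum independent set gives an upper bound. By Proposition 3,

$$\frac1\alpha\le4\gamma(\Omega)-1\le\frac{1+1/h}{\alpha}.$$

Since $\alpha\le h$, it follows that $\alpha=\lceil1/(4\gamma(\Omega)-1)\rceil$. Computing $\alpha$ is NP-hard. □

**Proof of Proposition 4.** Let $\underline a_i(z)=\min_{w\in\Omega}w_i/(w\cdot z)$, which is continuous on $\mathbb R^n_+\setminus\{0\}$, and write $L=L(\Omega)$. In a convex problem, the fixed-point theorem of Kakutani (1941) provides a $z\in\mathcal Y$ that minimizes $\underline a(z)\cdot y$ over $y\in\mathcal Y$. For all $w\in\Omega$ and $y\in\mathcal Y$,

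$$w\cdot y\ge(w\cdot z)\,\underline a(z)\cdot y\ge(w\cdot z)\,\underline a(z)\cdot z\ge(w\cdot z)L.$$

Thus $z$ has index at least $L$.

Conversely, let $y\in\Delta$ attain $L$, and let $u^i$ attain $\underline a_i=\underline a_i(y)$, rescaled so that $u^i_i=1$. Put $t_i=y_i\underline a_i^2$ and $v=\sum_it_iu^i\gg0$. The smooth function $x\mapsto\sum_ix_i/(u^i\cdot x)$ is at least $L$ on $\mathbb R^n_+\setminus\{0\}$ and equals $L$ at $y$. Its $k$th partial derivative at $y$ is $\underline a_k-v_k$, which must vanish whenever $y_k>0$. Hence $\sum_it_i/v_i=\sum_iy_i\underline a_i=L$.

Consider the problem $\mathcal Y=\{x\ge0:v\cdot x=1\}+\varepsilon\mathbf 1$. If $z\in\mathcal Y$ has index $r$, then comparing it with $e_i/v_i+\varepsilon\mathbf 1$ gives

$$r\,u^i\cdot z\le1/v_i+\varepsilon\,u^i\cdot\mathbf 1.$$

Multiply by $t_i$, sum, and use $v\cdot z\ge1$ to obtain $r\le L+\varepsilon\,v\cdot\mathbf 1$. Now let $\varepsilon\to0$. □

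**Proof of Proposition 5.** (i) Suppose the edges of $G$ are compared. An answer $r$ for the edge $\{i,j\}$ gives $Z_{ji}\ge\theta r$ and $Z_{ij}\ge\theta/r$, so $\hat Z_{ij}\ge\theta$. Lemma 1 implies $\hat Z_{ik}\ge\hat Z_{ij}\hat Z_{jk}$, and hence $\hat Z\ge Z^G$ entrywise. By Proposition 3(i), $\gamma(\Omega)\ge Q(Z^G)$ for all answers.

Conversely, take any strategy, and let the true weight be uniform and every answer be $r=1$. The questions asked form a graph $G$ with at most $m$ edges. The resulting set is ratio-defined with $Z=Z^G$, so $\gamma(\Omega)=Q(Z^G)$ by Proposition 3(ii).

(ii) Let $G$ be a tree and $Z=Z^G$. Choose any root $o$, and write $\pi(j)$ for the parent of $j$. Then $Z$ is the covariance matrix of the variables

$$\xi_o=\eta_o,\qquad \xi_j=\theta\xi_{\pi(j)}+\sqrt{1-\theta^2}\,\eta_j,$$

where the $\eta_j$ are independent with unit variance. Hence $Z$ is positive definite, and

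$$h^\top Z^{-1}h=h_o^2+\sum_{j\ne o}\frac{(h_j-\theta h_{\pi(j)})^2}{1-\theta^2}.\tag{A.1}$$

Moreover, $1/Q(Z)=\min_{h\ge\mathbf 1}h^\top Z^{-1}h$. Indeed, $1\le(p\cdot h)^2\le(p^\top Zp)(h^\top Z^{-1}h)$ for all $p\in\Delta$ and $h\ge\mathbf 1$. Equality holds for a minimizer $p$ and $h=Zp/Q(Z)$, and this $h$ satisfies $h\ge\mathbf 1$ by the first-order conditions.

Given $h\ge\mathbf 1$, root the tree at a largest component of $h$, with value $x\ge1$. Then (A.1) is at least

$$g(x)=x^2+(n-1)\frac{(1-\theta x)_+^2}{1-\theta^2}.$$

On $[1,\infty)$, the convex function $g$ is minimized at

$$x^*=\max\Big\{1,\ \frac{(n-1)\theta}{1+(n-2)\theta^2}\Big\}<\kappa,$$

and $x^*=1$ exactly when $n\le\kappa+2$. Thus every tree has $Q(Z^G)\le1/g(x^*)$. For the star, the vector $h$ with $x^*$ at the center and 1 at the leaves gives the value $g(x^*)$ in (A.1), so equality holds. Substituting $x^*$ yields the stated values. □

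**Proof of Proposition 6.** *Lower bounds.* Suppose $\beta>1/k$. Divide $\mathcal N$ into $k$ groups whose sizes differ by at most one. Let $G$ contain all pairs within groups and all pairs involving criterion 1. It has at most $n^2/(2k)+n$ edges, which is at most $m_n$ for large $n$. All entries of $Z^G$ are at least $\theta^2$, and those within groups are at least $\theta$. If $P_1,\dots,P_k$ are the masses of the groups under $p$, then

$$p^\top Z^Gp\ge\theta^2+(\theta-\theta^2)\sum_{l=1}^kP_l^2\ge\theta^2+\frac{\theta-\theta^2}{k}.$$

In case (ii), the star gives $V_n(m_n)\ge\theta^2$.

*Upper bounds.* The theorem of Erdős and Stone (1946) states the following for integers $k\ge2$ and $s\ge1$ and any $\varepsilon>0$. If $n$ is large enough, every graph on $n$ vertices with at least $(1-\frac1{k-1}+\varepsilon)\binom n2$ edges contains a complete $k$-partite subgraph with $s$ vertices in each class.

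Suppose $\beta<1/(k-1)$, and fix $s$. For all large $n$, the theorem applies to the complement of every graph $G$ with at most $m_n$ edges. It yields $k$ disjoint sets of $s$ criteria such that no edge of $G$ joins two different sets. Let $p$ be uniform on their union. Entries of $Z^G$ between different sets are at most $\theta^2$, and all off-diagonal entries are at most $\theta$. Therefore

$$Q(Z^G)\le\theta^2+\frac{\theta-\theta^2}{k}+\frac{1-\theta}{ks}.$$

Apply Proposition 5(i), and let first $n\to\infty$ and then $s\to\infty$. This completes (i). If $\beta=0$, the bound holds for every $k$, which completes (ii). □

## Endnotes

¹ In the notation of the proof of Proposition 3, $D(y)$ is the diversity of order zero and $1/(p^\top Zp)$ is the diversity of order two. For symmetric $Z$, the equality of their suprema is part of the theorem of Leinster and Meckes (2016). Equation (3) also covers asymmetric matrices, which rankings produce. The same authors relate maximum diversity to independent sets in graphs, and Lemma 2 adapts that idea to tradeoff matrices.

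² These are the $n$ corners listed in Weber (2026, equation (25)). Contrary to the statement there, they need not generate all normalized weights of the box. For $\underline w=(1,1,1)$ and $\overline w=(3,2,2)$, the corner $(1,2,2)$ has normalized first weight $1/5$, whereas each listed corner has at least $1/4$. They do determine $N(\Omega)$, and our guarantees hold for the whole box.
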